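# On the Number of Features Needed for Single-Pass Full-Capacity Learning with Span Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A span rule updates a neuron by rescaling its weights and adding a multiple of the current input. Liu et al. (2024) showed that, on $N\ge 8$ binary inputs, no span rule fits every linearly separable training stream in one pass. We ask how far the inputs must be expanded before this becomes possible. A lookup table with $2^{N-1}$ features is enough, and we prove that every fixed feature map needs $2^{\Omega(N)}$ features, although $N$ features already represent all the targets. The bound holds even if the rule remembers the whole stream and each example offers $cN$ update directions of the designer's choice, for a small constant $c>0$. Below the bound, a rule that always fits its current example can be made to forget exponentially many earlier ones. In contrast, one hidden layer of polynomially many threshold neurons, each trained by a span rule, can be single-pass and full-capacity.

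## 1. Introduction

Hebbian learning, perceptron learning and the Widrow-Hoff rule all move a neuron's weights along the current input. Liu et al. (2024) call such updates *span rules*. They proved that for $N\ge8$ binary inputs, every span rule meets a linearly separable stream on which it cannot fit a new example while keeping the old ones. Their proof is an infeasibility certificate for a linear program built from the inner products of particular input vectors.

Inner products can be changed by re-encoding the inputs, as in kernel machines, random feature models and dense associative memories. In the extreme case of one feature per input vector, different examples do not interfere at all, and Hebbian learning fits any stream in one pass. One might hope that far fewer features are enough when the labels come from a linear threshold function. These functions need only $N$ features to be represented, and can be learned with polynomially many mistakes.

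This paper asks how many features are needed. The answer depends on whether they are trained. **(i)** With fixed features, the number is $2^{\Theta(N)}$. The lower bound makes no assumption about the feature map, the rule's memory or its running time. **(ii)** With a hidden layer that is itself trained by span rules, polynomially many neurons suffice. Our main result is (i). Result (ii) shows that the obstruction lies in keeping the features fixed.

## 2. Learning Model

As in Liu et al. (2024), inputs belong to the half cube
$$H^N=\{x\in\{-1,+1\}^N : x[1]=-1\}.$$
A *stream* is a finite sequence of examples $(x^{(t)},y^{(t)})\in H^N\times\{-1,+1\}$ with distinct inputs. A real-valued function $F$ *fits* $(x,y)$ if $yF(x)>0$, and *misfits* it otherwise. A stream is *separable* if some linear function of $x$ fits all its examples. Separability always refers to the original inputs, so adding features does not add targets.

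**Definition 2.1.** A learner is ***single-pass, full-capacity*** if, after every step of every separable stream, its model fits all examples presented so far.

**Definition 2.2** (Liu et al., 2024). A ***span rule*** for the neuron $\operatorname{sign}(w^\top x)$ has the form
$$w^{(t)}=\alpha^{(t)}w^{(t-1)}+\beta^{(t)}x^{(t)},$$
where $\alpha^{(t)}>0$ and $\beta^{(t)}\in\mathbb R$ are functions of $w^{(t-1)}$, $x^{(t)}$ and $y^{(t)}$.

Our lower bound concerns a larger family.

**Definition 2.3.** A ***$(D,k)$-rule*** has a feature map $\psi:H^N\to\mathbb R^D$, an initial vector $w^{(0)}\in\mathbb R^D$, and for each $x\in H^N$ a subspace $G(x)\subseteq\mathbb R^D$ of dimension at most $k$. Its model at time $t$ is $x\mapsto w^{(t)\top}\psi(x)$, and
$$w^{(t)}\in\alpha^{(t)}w^{(t-1)}+G(x^{(t)}),\qquad \alpha^{(t)}>0. \tag{1}$$
Subject to (1), $w^{(t)}$ may be any function of the first $t$ examples.

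A span rule applied to the features $\psi(x)$ is the case $G(x)=\mathbb R\psi(x)$. This includes training the output neuron of any frozen network. Definition 2.3 also allows any fixed preconditioner, and $k$ groups of parameters with separate step sizes.

## 3. Related Work

### 3.1. Single-Pass Learning and Forgetting

The closest earlier result is that of Liu et al. (2024), which treats $\psi(x)=x$ and $G(x)=\mathbb Rx$. They leave multi-layer and overparameterized models open. Other impossibility results concern the learner's memory (Dagan et al., 2019; Chen et al., 2022), or a shared representation with frozen classifiers for past tasks (Peng & Risteski, 2022). Our learner has unlimited memory. We share with Dagan et al. the device of using nearby examples with opposite labels to force an approximate equation on the weights.

### 3.2. Limits of Fixed Feature Maps

Many function classes cannot be represented with few features (Ben-David et al., 2002; Forster, 2002). Such arguments cannot give a bound above $N$ here. Warmuth & Vishwanathan (2005) prove lower bounds, under every embedding, for learners whose weights stay in the span of all the examples seen. Their bounds concern prediction on unseen examples.

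Halfspaces are also known to have exponentially small margin under every embedding (Buhrman et al., 2007; Sherstov, 2008; Hatami et al., 2022). Proposition 5.1 is a discrepancy estimate of the kind used in that work. Small margin alone does not prevent single-pass learning, since those results apply to the lookup table too.

### 3.3. Sources of the Techniques

We use the forbidden intersection theorem of Frankl & Rödl (1987), in the quantitative form of Dodos & Karamanlis (2023). Proposition 6.1 is the leverage score reweighting of Cohen et al. (2015), for which we include a proof. The deletion step in Proposition 6.2 is modeled on outlier removal (Blum et al., 1998). Section 7 uses the cutting-plane learner of Maass & Turán (1994). It is in the spirit of constructions that simulate general algorithms by gradient updates (Abbe & Sandon, 2020).

## 4. Theoretical Results

Our main result gives one distribution of streams that is hard for all feature maps at once.

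**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all large $N$, there is a distribution on separable streams with the following property. For every $(D,k)$-rule with*
$$D\le 2^{cN}\quad\text{and}\quad k\le cN,$$
*with probability at least $1/2-o(1)$ there is a step after which the rule misfits either the current example or more than $2^{4N/5}$ earlier examples. The $o(1)$ term depends only on $N$.*

By averaging, the same holds for randomized rules and random feature maps.

Both conditions are tight up to the value of $c$. One-hot features with Hebbian updates give a single-pass, full-capacity $(2^{N-1},1)$-rule. Taking $\psi(x)=x$ and $G(x)=\mathbb R^N$ gives such an $(N,N)$-rule, which jumps to a separator at every step. So a subexponential expansion can reduce the number of update directions by at most a constant factor. For $k=1$ we obtain:

**Corollary 4.2.** *The least $D$ for which a single-pass, full-capacity span rule exists on some $D$-dimensional feature map is $2^{\Theta(N)}$. In particular, a polynomial kernel must have degree $\Omega(N)$.*

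The last claim holds because there are $2^{o(N)}$ monomials of degree $o(N)$. Training the features changes the answer.

**Theorem 4.3.** *For every $N\ge2$ there is a single-pass, full-capacity network*
$$F(x)=\sum_j v_j\operatorname{sign}(w_j^\top x)$$
*with $O(N^5\log^2N)$ hidden neurons, in which the output weights $v_j$ are fixed and every $w_j$ follows a span rule in the sense of Definition 2.2.*

The proof of Theorem 4.1 starts by presenting a thin set $S$ of examples, chosen so that almost all other labels remain undetermined. We show that every model fitting $S$ is far smaller on $S$ than it is overall. We then show that the updates offered by a typical new example are not nearly so small on $S$. Hence any update that preserves $S$ is tiny, and the rule can no longer correct a large error.

## 5. The Training Streams

In Sections 5 and 6, $N$ is sufficiently large and finite sets carry the uniform probability measure. Set
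$$m=4\left\lfloor\frac{N-1}{568}\right\rfloor,\quad n=70m,\quad M=2^{7m}+1,\quad \delta=2^{-m/10^6},\quad c=10^{-9}.$$
Then $142m<N\le150m$. Rules with smaller parameters are special cases of rules with larger ones, so we may take $D=\lfloor2^{cN}\rfloor$ and $k=\lfloor cN\rfloor$. These satisfy
$$D\le\delta^{-1/6},\qquad 2^k\le\delta^{-1/6}. \tag{2}$$

Let $Q=\{0,1\}^m\times\{0,1\}^n$ and $X=Q\times Q$, so $|X|=2^{142m}$. Embed $X$ in $H^N$ by writing its bits as signs in coordinates $2,\dots,142m+1$ and setting all other coordinates to $-1$. Every affine function of the bits is then linear in $x$. We write $\mu$ for the uniform measure on $X$ and $\|\cdot\|_2$ for the norm of $L^2(\mu)$.

Let $I$ be the set of the $M$ integers of absolute value less than $M/2$, and let $\Omega=\{0,1\}^m\times I^n\times I$. For $\omega=(a,b,\tau)\in\Omega$ and $z=(u,v)\in Q$, define the integer
$$\ell_\omega(z)=M\left(a^\top u-m/4\right)+b^\top v+\tau. \tag{3}$$
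Because of $\tau$, for fixed $z$ we have $\Pr_\omega[\ell_\omega(z)=0]\le1/M$.

Draw independently and uniformly $\omega,\omega'\in\Omega$, a sign $\sigma$, and $R=mD$ *probes* $x_1,\dots,x_R\in X$. For $x=(z,z')$ write $\ell(x)=\ell_\omega(z)$ and $\ell'(x)=\ell_{\omega'}(z')$. Label $X$ by the threshold function
$$y(x)=\operatorname{sign}\left(\ell(x)-\tfrac12+\sigma L\,\ell'(x)\right),$$
where $L>1+\max|\ell|$. Thus $y(x)=\sigma\operatorname{sign}\ell'(x)$ whenever $\ell'(x)\ne0$.

The stream has two phases. The first presents
$$S=\{x\in X:\ \ell(x)\in\{0,1\},\ \ell'(x)=0\}$$
in lexicographic order. This phase, including its labels, depends only on $\omega$ and $\omega'$. The second phase presents the probes in order, skipping any input that has already appeared.

For $A\subseteq X$ and $f:X\to\mathbb R$, define
$$\nu(A)=M^2\mu(A\cap S),\qquad \|f\|_S=\int|f|\,d\nu,\qquad \Delta(f)=\int yf\,d\nu .$$

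First we show that no fixed function correlates well with the labels on $S$.

**Proposition 5.1.** *For every fixed $f:X\to\mathbb R$, we have $\mathbb E|\Delta(f)|\le 8\|f\|_\infty/M$.*

*Proof.* Assume $\|f\|_\infty\le1$ and write $\mathrm e(\theta)=e^{2\pi i\theta}$. Fix $z'$, and put $\varphi(z)=f(z,z')$ and $P(\theta)=\mathbb E_z[\varphi(z)\,\mathrm e(\theta\ell_\omega(z))]$. Fourier inversion gives
$$\Gamma(z'):=\mathbb E_z\big[\varphi(z)\big(\mathbf 1[\ell_\omega(z)=1]-\mathbf 1[\ell_\omega(z)=0]\big)\big]=\int_{-1/2}^{1/2}(\mathrm e(-\theta)-1)P(\theta)\,d\theta .$$
Since $|P|\le1$ and $|\mathrm e(-\theta)-1|\le2\pi|\theta|$, the range $|\theta|\le1/M$ contributes at most $2\pi/M^2$ in absolute value.

For $1/M\le|\theta|\le1/2$, each coordinate of $b$ satisfies
$$|\mathbb E\,\mathrm e(\theta b[j])|=\frac{|\sin\pi M\theta|}{M|\sin\pi\theta|}\le\frac1{2M|\theta|}\le\frac12 .$$
For fixed $u$, expand the square using an independent copy $\tilde v$ of $v$:
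$$\mathbb E_b\big|\mathbb E_v[\varphi(u,v)\,\mathrm e(\theta b^\top v)]\big|^2\le\mathbb E_{v,\tilde v}\,2^{-|\{j\,:\,v[j]\ne\tilde v[j]\}|}=(3/4)^n .$$
The other terms of (3) do not involve $v$, so $\mathbb E_\omega|P(\theta)|\le(3/4)^{35m}$. As $(3/4)^{35}<2^{-14.5}$,
$$\mathbb E_\omega|\Gamma(z')|\le 2\pi/M^2+2(3/4)^{35m}\le8/M^2 .$$
Finally, $\Delta(f)=M^2\,\mathbb E_{z'}\big[\mathbf 1[\ell_{\omega'}(z')=0]\,\Gamma(z')\big]$. For each $z'$, the indicator is independent of $\omega$ and has mean at most $1/M$. □

Next we show that $S$ usually gives any large set a mass well above $1/M$. This is the purpose of the term $a^\top u$ in (3). We use the following case of the forbidden intersection theorem (Frankl & Rödl, 1987). The constant comes from Dodos & Karamanlis (2023, Theorem 1.1, with $p=p'=1/2$).

> If the measures of $\mathcal A,\mathcal B\subseteq\{0,1\}^m$ have product greater than $2\exp(-m/(32\cdot58^2))$, then every integer in $[m/8,3m/8]$ equals $a^\top u$ for some $u\in\mathcal A$ and $a\in\mathcal B$.

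The hypothesis holds when both measures are at least $\delta/2$.

**Proposition 5.2.** *For every fixed $A\subseteq X$ with $\mu(A)\ge2\delta$, we have $\Pr[\nu(A)<2^{-6m}]<2\delta$.*

*Proof.* We repeatedly use one averaging fact. If a subset of a product has measure at least $2p$, then at least a fraction $p$ of its fibers have measure at least $p$.

We first claim that for $A_0\subseteq Q$ and $B_0\subseteq\Omega$ of measure at least $\delta$,
$$\Pr_{z,\omega}[z\in A_0,\ \omega\in B_0,\ \ell_\omega(z)=0]\ge2^{-3m}/M. \tag{4}$$
Let $A^*$ be the set of $v$ whose fiber in $A_0$ has measure at least $\delta/2$. Let $B^*$ be the set of $(b,\tau)$ whose fiber in $B_0$ has measure at least $\delta/2$. Both sets have measure at least $\delta/2$.

Put $r(v)=b^\top v+\tau$. Given $b$, the residue of $r(v)$ modulo $M$ is uniform. For $v\ne\tilde v$, the difference $r(v)-r(\tilde v)$ depends only on $b$. It is also uniform modulo $M$, since some $b[j]$ has coefficient $\pm1$. So the residues are uniform and pairwise independent. Therefore
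$$Z(b,\tau)=\Pr_v[v\in A^*,\ M\mid r(v)]$$
has mean at least $\delta/(2M)$ and variance at most $2^{-n}/M$. By Cauchy-Schwarz,
$$\mathbb E[\mathbf 1_{B^*}Z]\ge\frac{\delta^2}{4M}-\sqrt{2^{-n}/M}.$$

If $|r(v)|>Mm/8$, then $|b^\top v|>Mm/16$. By Hoeffding's inequality, the latter event has probability at most $2\exp(-m^2/(128n))=2e^{-m/8960}$. It is independent of the event $M\mid r(v)$. Hence the four conditions
$$v\in A^*,\qquad (b,\tau)\in B^*,\qquad M\mid r(v),\qquad |r(v)|\le Mm/8$$
hold together with probability at least
$$\frac1M\left(\frac{\delta^2}4-\sqrt{M2^{-n}}-2e^{-m/8960}\right)\ge\frac{2^{-m}}M .$$
When they hold, $m/4-r(v)/M$ is an integer in $[m/8,3m/8]$. The forbidden intersection theorem gives $u$ and $a$ in the two fibers with this inner product, which means $\ell_\omega(z)=0$. That pair $(u,a)$ is drawn with probability $2^{-2m}$. This proves (4).

Now let $B\subseteq\Omega\times\Omega$ be the event $\nu(A)<2^{-6m}$, and suppose it has measure at least $2\delta$. Apply (4) to $(z',\omega')$, using the sets of $z'$ and of $\omega'$ whose fibers in $A$ and in $B$ have measure at least $\delta$. Conditionally on $(z',\omega')$, apply (4) again to those fibers. This yields
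$$\mathbb E[\mathbf 1_B\,\nu(A)]\ge M^2\,(2^{-3m}/M)^2=2^{-6m},$$
which contradicts the definition of $B$. □

## 6. Infeasibility with Fixed Features

Fix a $(D,k)$-rule. Its features may have very different scales on different inputs. We first correct for this by a nonnegative reweighting, which is used only in the analysis and does not depend on the stream.

**Proposition 6.1.** *There is a function $\rho:X\to[0,1]$, equal to $1$ on at least half of $X$, with the following property. Write $f_w(x)=\rho(x)\,w^\top\psi(x)$ and $\mathcal F=\{f_w:w\in\mathbb R^D\}$. Then every $f\in\mathcal F$ satisfies*
$$\|f\|_\infty\le\sqrt{2D}\,\|f\|_2, \tag{5}$$
$$\mu\{x:|f(x)|\ge\|f\|_2/2\}\ge1/(4D). \tag{6}$$

*Proof.* For $\lambda>0$ and $\rho\in[0,1]^X$, put
$$C=\lambda\,\mathrm{Id}+\mathbb E_\mu[\rho^2\psi\psi^\top],\qquad s(x)=\rho(x)^2\,\psi(x)^\top C^{-1}\psi(x).$$
Taking a trace gives $\mathbb E_\mu s\le D$. The set of $\rho$ with $s\le2D$ everywhere is compact and contains $0$. Choose a member that maximizes $\sum_x\rho(x)$.

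Increasing $\rho(x)$ cannot increase $s$ at any other point. So, by continuity and maximality, $\rho(x)<1$ implies $s(x)=2D$. This can happen on at most half of $X$. By Cauchy-Schwarz,
$$f_w(x)^2\le s(x)\,w^\top Cw\le2D\left(\lambda\,w^\top w+\|f_w\|_2^2\right).$$
Let $\lambda\to0$ along a sequence on which $\rho$ converges. The limit equals $1$ on at least half of $X$ and satisfies (5).

If $p$ is the measure in (6), then (5) gives $\|f\|_2^2\le(1/4+2Dp)\|f\|_2^2$. This proves (6) for $f\ne0$, and the case $f=0$ is trivial. □

Next we show that a fixed low-dimensional space of updates is unlikely to contain any function that nearly vanishes on $S$.

**Proposition 6.2.** *Let $\mathcal G\subseteq\mathcal F$ be a fixed subspace of dimension at most $k$. With probability at least $1-2\cdot9^k\delta$,*
$$\|g\|_S\ge2^{-6m-3}\|g\|_2\qquad\text{for all }g\in\mathcal G. \tag{7}$$

*Proof.* We may assume $d=\dim\mathcal G\ge1$. Let $\Phi(x)\in\mathbb R^d$ list the values at $x$ of an orthonormal basis of $\mathcal G$. Each $g\in\mathcal G$ is then a linear functional of $\Phi(x)$, with Euclidean norm $\|g\|_2$. For $Y\subseteq X$, let
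$$K_Y=\operatorname{conv}\{\pm\Phi(x):x\in Y\},\qquad |g|_Y=\max_{x\in Y}|g(x)|=\max_{K_Y}g .$$
By (5), $K_X$ lies in the centered ball of radius $\sqrt{2D}$. If $\mu(X\setminus Y)<1/(4D)$, then (6) gives
$$|g|_Y\ge\|g\|_2/2\qquad\text{for all }g\in\mathcal G, \tag{8}$$
so $K_Y$ contains the centered ball of radius $1/2$.

Start with $Y=X$. Whenever there is a nonzero $g\in\mathcal G$ for which
$$A_g=\{x\in Y:|g(x)|>|g|_Y/2\}$$
has $\mu(A_g)<2\delta$, delete $A_g$ from $Y$. We claim that there are fewer than $T=\lceil4^kk\ln(8D)\rceil$ deletions.

By (2), $2\delta T<1/(4D)$, so (8) holds during and after the first $T$ deletions. Consider one of them, and let $p$ maximize $g$ on $K_Y$. The body $\frac34p+\frac14K_Y$ lies in $K_Y$, and $g\ge|g|_Y/2$ on it. The new convex hull lies in the part of $K_Y$ where $g\le|g|_Y/2$. So the deletion multiplies the volume by at most $1-4^{-d}\le1-4^{-k}$. After $T$ deletions, the volume would be at most $(8D)^{-k}$ times its initial value. But the two balls have volume ratio $(8D)^{-d/2}$, which is larger. This proves the claim.

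The final $Y$ satisfies (8), and $\mu(A_g)\ge2\delta$ for every nonzero $g\in\mathcal G$. By the standard volume bound, the unit sphere of the norm $|\cdot|_Y$ has a $1/4$-net, in that norm, with at most $9^k$ points. Neither $Y$ nor the net depends on $S$. By Proposition 5.2, with the stated probability every net point $h$ has $\nu(A_h)\ge2^{-6m}$.

Given $g$ with $|g|_Y=1$, choose a net point $h$ with $|g-h|_Y\le1/4$. Then $|g|\ge1/4$ on $A_h$, so $\|g\|_S\ge2^{-6m-2}$. Since $\|g\|_2\le2$ by (8), this proves (7). □

We can now combine the estimates.

*Proof of Theorem 4.1.* As in Liu et al. (2024, Proposition 4.1), divide $w^{(t)}$ by $\alpha^{(1)}\cdots\alpha^{(t)}$. This changes no signs and lets us assume that every $\alpha^{(t)}$ equals $1$.

Let $f_0\in\mathcal F$ correspond to the weights after the first phase, and $f_j$ to the weights after probe $j$. If that probe is skipped, put $f_j=f_{j-1}$. Then
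$$f_j-f_{j-1}\in\mathcal G_j:=\{f_w:w\in G(x_j)\}.$$
Consider five events.

**(a)** *Every $f\in\mathcal F$ has $|\Delta(f)|\le2^{-6.5m}\|f\|_2$.* For an orthonormal basis $(\varphi_i)$ of $\mathcal F$, we have $|\Delta(f)|\le\|f\|_2\sum_i|\Delta(\varphi_i)|$. By (5), Proposition 5.1 and Markov's inequality, this event fails with probability at most $8D\sqrt{2D}\,2^{-m/2}$.

**(b)** *The set $\{\rho=1\}$ has $\nu$-mass at least $2^{-6m}$.* By Proposition 5.2, this fails with probability at most $2\delta$.

**(c)** *Every $\mathcal G_j$ satisfies (7).* The probes are independent of $S$. So, by Proposition 6.2, this fails with probability at most $2R\,9^k\delta$.

**(d)** *Every probe has $\ell'(x_j)\ne0$.* This fails with probability at most $R/M$.

**(e)** *Some probe has $|f_0(x_j)|\ge\|f_0\|_2/2$, and the first such probe $x_J$ has $\sigma\ell'(x_J)f_0(x_J)\le0$.* The function $f_0$ depends only on $\omega$ and $\omega'$. By (6), such a probe exists with probability at least $1-e^{-m/4}$. Since $\sigma$ is independent of $\omega$, $\omega'$ and the probes, this event has probability at least $(1-e^{-m/4})/2$.

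By (2), the first four failure probabilities tend to zero. So all five events hold with probability at least $1/2-o(1)$. Suppose they hold, and suppose for contradiction that the rule always fits its current example and never misfits more than $2^{4N/5}\le2^{120m}$ earlier ones.

For $0\le j\le R$, let $W_j\subseteq S$ be the set that the rule misfits at stage $j$. Then
$$\nu(W_j)\le M^2\,2^{120m}/2^{142m}\le2^{-7m}.$$
By (b), some point of $S\setminus W_0$ has $\rho=1$, so $f_0\ne0$. On $S\setminus W_j$ we have $|f_j|=yf_j$. Hence (a) and (5) give
$$\|f_j\|_S\le\Delta(f_j)+2\nu(W_j)\|f_j\|_\infty\le2^{1-6.5m}\|f_j\|_2. \tag{9}$$

For $1\le j\le R$, put $g=f_j-f_{j-1}$. By (c), (9) and the triangle inequality,
$$\|g\|_2\le2^{6m+3}\big(\|f_j\|_S+\|f_{j-1}\|_S\big)\le16\cdot2^{-m/2}\big(2\|f_{j-1}\|_2+\|g\|_2\big).$$
Thus $\|f_j-f_{j-1}\|_2\le\kappa\|f_{j-1}\|_2$, where $\kappa=64\cdot2^{-m/2}$. Iterating and using (5),
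$$\|f_J-f_0\|_\infty\le\sqrt{2D}\,\big((1+\kappa)^R-1\big)\|f_0\|_2<\|f_0\|_2/2,$$
because $R\kappa\sqrt D\to0$.

By (d) and (e), $y(x_J)f_0(x_J)\le-\|f_0\|_2/2$. Therefore $y(x_J)f_J(x_J)<0$. The probe $x_J$ was not skipped: it lies outside $S$ by (d), and differs from all earlier probes by the minimality of $J$. So the rule misfits its current example, a contradiction. □

## 7. Feasibility with Trained Features

To prove Theorem 4.3, we first describe a separator that changes rarely. We then show how span updates can install each new separator in a hidden layer.

Let $U=N!$. Call $h\in\mathbb Z^N$ *admissible* if $\|h\|_\infty\le U$ and $h^\top x\ne0$ on $H^N$. For every $w\in\mathbb R^N$, some admissible $h$ agrees with $w$ in sign wherever $w^\top x\ne0$. To see this, perturb $w$ to break ties, obtaining signs $s_x$. The polyhedron $\{h:s_xh^\top x\ge1\text{ for all }x\in H^N\}$ is nonempty, and it has a vertex because $H^N$ spans $\mathbb R^N$. The vertex solves $Ah=\mathbf 1$ for a nonsingular $\pm1$ matrix $A$. By Cramer's rule, multiplying it by $|\det A|$ gives the required vector.

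**Proposition 7.1** (after Maass & Turán, 1994). *On any separable stream, a deterministic procedure can maintain an admissible $h$ that fits all examples so far, changing it at most $eN\ln(4NU)$ times.*

*Proof.* Let $P_t$ be the set of $w\in[-1,1]^N$ that fit the first $t$ examples. Initially, and whenever $h$ misfits the new example, obtain an admissible $h$ from the centroid of $P_t$. The centroid lies in the interior of $P_t$, so this $h$ fits all examples so far.

When $h$ later misfits an example, the remaining set lies in an open halfspace that omits that centroid. Such a halfspace contains at most a fraction $1-1/e$ of the volume of a convex body (Grünbaum, 1960). On the other hand, some admissible $h^*$ fits the whole stream. Every $P_t$ contains the cube of half-side $1/(4NU)$ centered at $h^*/(2U)$, which is a fraction $(4NU)^{-N}$ of $P_0$. The bound follows. □

*Proof of Theorem 4.3.* Call a maximal period with the same $h$ an *epoch*. There are at most $E=1+\lfloor eN\ln(4NU)\rfloor=O(N^2\log N)$ epochs. Put $\Lambda=NU+1$.

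The hidden layer has $NE$ *banks*, indexed by $q=1,\dots,NE$. Bank $q$ contains a pair of neurons for each coordinate $i$, bit position $0\le p\le\log_2U$ and sign $s$. Both neurons of the pair start with weight vector $se_i$, where $e_i$ is the $i$th standard basis vector. Both have output weight $\Lambda^q2^p$. The width is $O(N^5\log^2N)$. Initially the two signs cancel, so every bank contributes zero to $F$.

To *silence* a pair at the current input $x$, change its two weight vectors to $se_i+2x$ and $se_i-2x$. On an input $x'$ with $x^\top x'\ne0$, the two outputs are now opposite. On an input with $x^\top x'=0$, they are unchanged.

To *write* $h$ at $x$, take the first unused bank $q$. For every $i$ and $p$ such that bit $p$ of $|h[i]|$ is $1$, silence the pair with $s=-\operatorname{sign}h[i]$. On input $x'$, the bank then contributes
$$2\Lambda^q\,(h^\top x')\,\mathbf 1[x^\top x'\ne0].$$
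When nonzero, this has magnitude at least $2\Lambda^q$. The earlier banks together contribute at most $2(\Lambda-1)\sum_{q'<q}\Lambda^{q'}<2\Lambda^q$ in magnitude. So a write makes $F$ agree in sign with $h$ on every input not orthogonal to $x$, and leaves $F$ unchanged elsewhere.

On each example $(x,y)$, first update $h$ by Proposition 7.1. Then, if $F$ misfits $(x,y)$, write $h$ at $x$. Afterwards $F$ fits $(x,y)$, since $x^\top x\ne0$. Each earlier example either keeps its output or receives the sign given by $h$. By induction, $F$ fits all examples so far.

Suppose $h$ is written at $x$, and $x'$ arrives later in the same epoch with $x^\top x'\ne0$. Then $F$ already agrees with $h$ at $x'$, so no write occurs. The inputs that cause writes within one epoch are therefore pairwise orthogonal. There are at most $N$ of them, so $NE$ banks suffice.

Every update above adds a multiple of the current input, but the multiple depends on the history. To meet Definition 2.2, number the finitely many separable streams, including the empty one, by $1,2,\dots$. Let each neuron keep its weight vector, which is never zero, rescaled so that its Euclidean length is the number of the stream seen so far. Rescaling does not affect its output. From its own weights and the new example, the neuron recovers the history, simulates the procedure, and computes $\alpha^{(t)}>0$ and $\beta^{(t)}$. □

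## 8. Discussion and Limitations

The impossibility found by Liu et al. (2024) persists under every fixed re-encoding of subexponential dimension, and disappears once a polynomial-size hidden layer is trained. This gives an exponential separation between fixed and learned features on a class that the raw inputs already represent exactly.

The lower bound is asymptotic. Our constant $c$ is very small and unoptimized, so the theorem does not recover the certificate for $N=8$. We do not know whether $2^{(1-o(1))N}$ features are necessary. Our hard targets also have exponentially large integer weights, and it remains open whether polynomially many fixed features suffice for targets with polynomially bounded weights.

Theorem 4.3 establishes feasibility only. Its neurons store the history in the lengths of their weight vectors, which can take exponentially many bits. The comparison is fair, because Theorem 4.1 gives its learners the whole history too, but the construction is not a practical algorithm.

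Lastly, the subspaces $G(x)$ are chosen before the stream begins. Momentum, replay and adaptive preconditioning use directions that depend on past examples, and fall outside Definition 2.3. Theorem 4.1 says that a single-pass, full-capacity learner with subexponentially many fixed features and $o(N)$ update directions per step must use some such dependence.
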